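# An inverse problem for the two monotone sequences of the optimum *s*-gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Summary.** Two sequences are known to be non-decreasing when the optimum $s$-gradient algorithm minimizes a positive-definite quadratic function: the rate of convergence $r_k$ and a ratio $q_k$ of moment determinants. We ask whether they obey any other law over a finite number of iterations, when the dimension and the condition number are unrestricted. For $s\ge 9$ there is no further restriction on strictly increasing sequences: $(r_k)$ in $(0,1)$, $(q_k)$ in $(0,\infty)$ and arbitrary ratios of successive gradient norms can be prescribed simultaneously. For small $s$ there are hidden constraints, valid in every dimension, which exclude open sets of increasing sequences. For each sequence taken alone the threshold is found exactly: all finite strictly increasing sequences occur as $(q_k)$ if and only if $s\ge3$, and as $(r_k)$ if and only if $s\ge4$.

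## 1 Introduction

The analysis of steepest descent by Akaike (1959) rests on a monotone sequence, the variance of the spectral measure of the renormalized gradient. Forsythe (1968) extended the argument to the optimum $s$-gradient algorithm, which is the conjugate gradient method restarted every $s$ steps. Pronzato *et al.* (2009) base their study on two monotone sequences, the generalized variance $q_k$ and the rate $r_k$, and bound both by optimum design theory. The limiting behavior is now well understood: Colbrook *et al.* (2026) show that the even renormalized gradients always converge when $s\le3$ and may fail to do so when $s\ge4$. We consider the inverse problem of deciding which sequences can occur.

Such problems have been solved for related methods. Without restarts, conjugate gradients can produce any gradient norms (Hestenes and Stiefel, 1952), together with any decreasing errors (Meurant, 2020). For general nonsymmetric matrices any decreasing convergence curve is possible for GMRES (Greenbaum *et al.*, 1996) and for the initial cycles of restarted GMRES (Vecharynski and Langou, 2011). The latter construction does not apply to symmetric matrices, since the rates are monotone as soon as the matrix is normal (Vecharynski and Langou, 2010).

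Three results are obtained, all for finitely many iterations in exact arithmetic. First, a positive-definite matrix can produce any strictly increasing positive $(q_k)$ when $s\ge3$, and any strictly increasing $(r_k)$ in $(0,1)$ when $s\ge4$. Second, the two sequences can be prescribed together when $s\ge7$, and the ratios of gradient norms as well when $s\ge9$. We do not claim that 7 and 9 are the least possible values. Finally, the values 3 and 4 are optimal. In particular, for $s\le3$ the rates can never stay close to a long staircase whose steps have length three. Monotonicity is therefore an incomplete description even for steepest descent.

Sect. 2 fixes the notation and shows how to run the algorithm backwards. The constructions are in Sect. 3 and the obstruction is in Sect. 4. Some open questions are listed in Sect. 5.

## 2 The algorithm and its monotone sequences

### 2.1 Updating rules

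Let $A$ be a symmetric positive-definite matrix, which we may take diagonal with distinct eigenvalues. Put $f(x)=\frac12(Ax,x)$ and $g_k=Ax_k$. One iteration is $x_{k+1}=Q_k(A)x_k$, where $Q_k(t)=1+\sum_{i=1}^s\gamma_i^kt^i$ minimizes $f(x_{k+1})$. Equivalently, $g_{k+1}$ is orthogonal to $g_k,Ag_k,\dots,A^{s-1}g_k$. Define
$$
r_k=\frac{f(x_{k+1})}{f(x_k)},\qquad R_k=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad q_k=\frac{R_k}{(\gamma_s^k)^2}.
$$
Let $\nu_k$ give the mass $[g_k]_i^2/\|g_k\|^2$ to the eigenvalue $\lambda_i$. We assume that $\nu_0$ has more than $s$ atoms, since otherwise $x_1=0$. Then every $\nu_k$ has more than $s$ atoms, $Q_k$ has $s$ distinct positive zeros, $0<r_k<1$, and $(r_k)$ and $(q_k)$ are non-decreasing (Pronzato *et al.*, 2009, Theorems 1, 2, 4 and 6). Two consecutive terms are equal only if $g_{k+2}$ is parallel to $g_k$, and both sequences are constant from then on.

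The monic polynomial $P_k=Q_k/\gamma_s^k$ is orthogonal for $\nu_k$ to all polynomials of lower degree, and
$$
q_k=\int P_k^2\,d\nu_k,\qquad \nu_{k+1}=P_k^2\,\nu_k/q_k, \tag{1}
$$
$$
R_k=\frac{q_k}{P_k(0)^2},\qquad r_k=R_k\,\frac{\mu_{-1}(\nu_{k+1})}{\mu_{-1}(\nu_k)},\qquad\text{where }\ \mu_{-1}(\nu)=\int \frac{\nu(dt)}{t}. \tag{2}
$$
An *orbit of degree $s$* is a sequence $\nu_0,\dots,\nu_N$ of finitely supported probability measures on $\mathbb R$ that satisfies (1) with all $q_k>0$. Every orbit supported in $(0,\infty)$ comes from some $A$ and $x_0$. A translation does not change $q_k$. A dilation by $c>0$ multiplies $q_k$ by $c^{2s}$ and does not change $r_k$ or $R_k$.

### 2.2 Running the algorithm backwards

For a finite signed measure $\nu$ write $G_\nu(z)=\int\nu(dt)/(z-t)$. If $\nu$ is positive with finite support, $G_\nu$ has negative derivative on the real line away from the atoms. Its zeros are simple, one between each two consecutive atoms.

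**Lemma 1.** *Let $\nu'$ be a finitely supported probability measure, let $\zeta_1,\dots,\zeta_s$ be distinct zeros of $G_{\nu'}$, and put $P(t)=\prod_i(t-\zeta_i)$. If $q>0$ and $w_i\ge0$ are such that*
$$
\nu=q\,\nu'/P^2+\sum_i w_i\delta_{\zeta_i} \tag{3}
$$
*has mass one, then (1) maps $\nu$ to $\nu'$, with polynomial $P$ and number $q$. Every step of an orbit has this form.*

*Proof.* The polynomials $P/(t-\zeta_i)$ span those of degree less than $s$. For $\nu$ as in (3), $\int P^2/(t-\zeta_i)\,d\nu=-qG_{\nu'}(\zeta_i)$, which proves the first assertion. Conversely, an orthogonal polynomial has simple real zeros. Hence (1) implies (3) with $w_i=\nu(\{\zeta_i\})$, and the same formula gives $G_{\nu'}(\zeta_i)=0$. ■

We call the $w_i$ *inserted masses*. An orbit is *flexible* if at each step at least one of them is positive.

## 3 Prescribing the sequences

### 3.1 A model for $s=3$

The first construction uses two narrow groups of eigenvalues, which carry almost all the mass in turn. In local coordinates, $\pi_k$ will describe the heavy group and $\omega_k$ the light one.

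**Lemma 2.** *Let $0<q_0<\dots<q_N$. There are finitely supported probability measures $\pi_0,\dots,\pi_N$ and finitely supported positive measures $\omega_0,\dots,\omega_N$ such that, for $k<N$,*
$$
\omega_k=\frac{q_k\,\pi_{k+1}}{(u-c_k)^2}+w_k\delta_{c_k},\qquad 
\pi_k=\frac{q_k\,\omega_{k+1}}{(u-a_k)^2(u-b_k)^2}+w_k'\delta_{a_k}+w_k''\delta_{b_k}. \tag{4}
$$
*Here $w_k\ge0$, $w_k',w_k''>0$, $a_k<b_k$, $G_{\pi_{k+1}}(c_k)=0$ and $G_{\omega_{k+1}}(a_k)=G_{\omega_{k+1}}(b_k)=1$.*

*Proof.* Let $T\to\infty$ and $D_k=T^{k+1}$. We construct $\pi_k$ as the sum of three parts:

- an atom of mass $1/D_k$ at $-D_k$;
- a mass $o(1)$ on $(-\infty,-2D_k]$;
- a *core* carried by an interval $[0,O(T^{-2k-4})]$.

For $k=N,N+1$ take $\pi_k=D_k^{-1}\delta_{-D_k}+(1-D_k^{-1})\delta_0$. Suppose that $\pi_{k+2}$ is given and put $D=D_{k+2}$, $D'=D_k$. Its core lies within $o(1/(DD'))$ of $0$.

For fixed $y>0$ we have $DG_{\pi_{k+2}}(-D+y)\to1/y-1$, so $G_{\pi_{k+2}}$ has a zero $c_{k+1}=-D+1+o(1)$. In $q_{k+1}\pi_{k+2}/(u-c_{k+1})^2$ the core has mass $(q_{k+1}+o(1))/D^2$. The rest has mass $O(1/D)$ and lies in $(-\infty,-D]$. The transform of this measure at $a_k=-D'$ therefore tends to zero. We can thus choose $w_{k+1}\sim D$ in (4) so that $G_{\omega_{k+1}}(a_k)=1$. Then
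$$
1-G_{\omega_{k+1}}(z)=(z-a_k)\int\frac{\omega_{k+1}(du)}{(a_k-u)(z-u)}.
$$
For $z=y/(DD')$, the integral multiplied by $D$ tends to $1-q_{k+1}/y$. The first term comes from the new atom and the second from the core. Hence $G_{\omega_{k+1}}(b_k)=1$ for some $b_k\sim q_{k+1}/(DD')$.

Now multiply $\omega_{k+1}$ by $q_k/[(u-a_k)(u-b_k)]^2$. The mass of the core becomes
$$
(1+o(1))\,\frac{q_k\,q_{k+1}}{D^2D'^2b_k^2}\longrightarrow\frac{q_k}{q_{k+1}}<1 .
$$
The rest has mass $O(D^{-3})$ and lies to the left of $-2D'$. Take $w_k'=1/D'$ and choose $w_k''$ to make the total mass one, so that $w_k''\to1-q_k/q_{k+1}>0$. With $b_k$ counted in the core, $\pi_k$ has the required form.

After the step $k=0$, fix a large $T$, take for $c_0$ any zero of $G_{\pi_1}$, and put $w_0=0$. ■

### 3.2 One sequence at a time

The measures below depend on a parameter $\varepsilon\to0$ and have a fixed number of atoms. To *place* a measure at $t=a+bu$ is to take its image under this map. Local positions, and masses divided by the indicated power of $\varepsilon$, are specified up to $o(1)$. We use repeatedly the fact that a simple zero of the limit of a rescaled transform, away from the limiting positions of the atoms, is a limit of zeros.

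The next lemma raises the degree by adding one distant eigenvalue. Colbrook *et al.* (2026) also raise $s$ by adding distant eigenvalues. Here the new eigenvalue serves in addition to convert $q_k$ into $r_k$.

**Lemma 3.** *Take an orbit of degree $s$ with numbers $q_k$, and positive $\beta_0,\dots,\beta_N$ with $\beta_k\beta_{k+1}=q_k$. Put $\theta_k=\beta_k/(1+\beta_k)$. There are orbits of degree $s+1$, supported in $(0,\infty)$, for which*
$$
\varepsilon^{-2s}q_k^\varepsilon\to q_k,\qquad r_k^\varepsilon\to\theta_k\theta_{k+1}\qquad(k<N). \tag{5}
$$
*If the given orbit is flexible, the new ones can be taken flexible, with either one of the two relations in (5) an equality for all $k$ and all small $\varepsilon$.*

*Proof.* We construct $\nu_k^\varepsilon$ backwards. It consists of $\nu_k$ placed at $t=1+\varepsilon u$ and of a mass $\varepsilon^s\beta_k$ at $t=\varepsilon^s$. If $\nu^\varepsilon_{k+1}$ has this form, its transform $G$ satisfies
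$$
\varepsilon G(1+\varepsilon z)\to G_{\nu_{k+1}}(z),\qquad G(\varepsilon^sz)\to\frac{\beta_{k+1}}{z-1}-1 .
$$
Form $P_k^\varepsilon$ from the $s$ zeros that correspond to those of $P_k$ and from the zero near $\varepsilon^s(1+\beta_{k+1})$. Let $\tilde\nu$ be $\varepsilon^{2s}q_k\nu_{k+1}^\varepsilon/(P_k^\varepsilon)^2$ plus the inserted masses of the given orbit. Since $q_k/\beta_{k+1}=\beta_k$, it has the required form. Its mass $M$ tends to one, and we put $\nu_k^\varepsilon=\tilde\nu/M$. By Lemma 1 and (2),
$$
q_k^\varepsilon=\frac{\varepsilon^{2s}q_k}{M},\qquad 
r_k^\varepsilon=\frac{\varepsilon^{2s}q_k\,\mu_{-1}(\nu^\varepsilon_{k+1})}{P_k^\varepsilon(0)^2\,\mu_{-1}(\tilde\nu)}\to\frac{q_k(1+\beta_{k+1})}{(1+\beta_{k+1})^2(1+\beta_k)}=\theta_k\theta_{k+1}.
$$
Both $M$ and $\mu_{-1}(\tilde\nu)$ are affine in each of these inserted masses, with slopes tending to one. If one such mass is positive, changing it by $o(1)$ makes either relation exact before we pass to the step $k-1$. ■

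**Theorem 1.** *(i) If $s\ge3$, any numbers $0<q_0<\dots<q_{N-1}$ are produced by a flexible orbit of degree $s$ supported in $(0,\infty)$.*

*(ii) If $s\ge4$, the same holds for any rates $0<r_0<\dots<r_{N-1}<1$.*

*Proof.* Let $s=3$, choose $q_N>q_{N-1}$ and apply Lemma 2. For even $k$, $\nu_k$ will consist of $\pi_k$ placed at $t=\varepsilon u$ and $\varepsilon\omega_k$ placed at $t=1-\varepsilon u$. For odd $k$ the two places are exchanged. Start from a probability measure $\nu_N$ of this form.

Suppose that $\nu_{k+1}$ is constructed and, by symmetry, that $k$ is even. Then
$$
G_{\nu_{k+1}}(\varepsilon z)\to G_{\omega_{k+1}}(z)-1,\qquad \varepsilon G_{\nu_{k+1}}(1-\varepsilon z)\to-G_{\pi_{k+1}}(z).
$$
Form $P_k$ from the three zeros near $\varepsilon a_k$, $\varepsilon b_k$ and $1-\varepsilon c_k$. On the two groups, $P_k^2$ is equivalent to $\varepsilon^4(u-a_k)^2(u-b_k)^2$ and to $\varepsilon^2(u-c_k)^2$ respectively. Apply (3) with $q=\varepsilon^3q_k$ and inserted masses $w_k'$, $w_k''+o(1)$ and $\varepsilon w_k$, where the $o(1)$ term makes the total mass one. By (4), $\nu_k$ has the required form. A dilation and a translation give (i) for $s=3$. Lemma 3, followed by a dilation, gives (i) for larger $s$ by induction.

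For (ii), put $\theta_N=\theta_{N-1}=\sqrt{r_{N-1}}$ and $\theta_k=\theta_{k+2}r_k/r_{k+1}$ for $k\le N-2$. Then $\theta_k\theta_{k+1}=r_k$ and $0<\theta_k<\theta_{k+2}<1$. With $\beta_k=\theta_k/(1-\theta_k)$, the numbers $q_k=\beta_k\beta_{k+1}$ increase strictly. Apply (i) in degree $s-1$, and then Lemma 3. ■

### 3.3 The three sequences together

The rates $r_k$ and $R_k$ have the same asymptotic geometric mean (Pronzato *et al.*, 2009, Theorem 5). Over a finite horizon they are unrelated when $s$ is large enough.

**Theorem 2.** *Let $0<r_0<\dots<r_{N-1}<1$ and $0<q_0<\dots<q_{N-1}$, and let $R_0,\dots,R_{N-1}$ be any positive numbers. If $s\ge9$, some positive-definite $A$ and some $x_0$ produce all three sequences. If $s\ge7$, the first two can be produced together.*

*Proof.* Let $s\ge9$. Theorem 1 gives two flexible orbits. The first, $(\nu_k')$, has degree 4, support in $(0,\infty)$ and rates $r_k$; denote its polynomials and numbers by $P_k'$ and $q_k'$. The second, $(\nu_k'')$, has degree $s-6$, polynomials $P_k''$ and numbers $q_k$. Choose $0<a_0<\dots<a_N$ and $b_0>\dots>b_N>0$ such that
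$$
[a_kb_kP_k'(0)]^2=q_k/R_k\qquad(k<N). \tag{6}
$$
This is possible with $a_k=L^k$ and $L$ large. Define $\alpha_N=1$, $\alpha_k=\alpha_{k+1}q_k/(q_k'a_k^2b_k^2)$, and
$$
m_k=\alpha_k\,\frac{a_k-a_{k-1}}{a_{k-1}},\qquad n_k=b_{k-1}-b_k\quad(k\ge1),\qquad m_0=n_0=0.
$$
Put $E=\varepsilon^{20}$ and $\eta=E^{1/(s-6)}$. We construct $\nu_k$ backwards as the sum of:

- $\varepsilon^2\alpha_k\nu_k'$ placed at $t=\varepsilon^4u$ (the lower group);
- a mass $\varepsilon^2m_k$ at $\varepsilon^3a_k$, and masses $o(\varepsilon^2)$ at the $\varepsilon^3a_j$, $j>k$;
- a mass $\varepsilon n_k$ at $\varepsilon b_k$, and masses $o(\varepsilon)$ at the $\varepsilon b_j$, $j>k$;
- $\nu_k''$ placed at $t=1+\eta u$ (the upper group).

If $\nu_{k+1}$ has this form, its transform $G$ satisfies
$$
\begin{aligned}
\varepsilon^2G(\varepsilon^4z)&\to\alpha_{k+1}G_{\nu'_{k+1}}(z), &\varepsilon G(\varepsilon^3z)&\to\frac{\alpha_{k+1}}z+\frac{m_{k+1}}{z-a_{k+1}},\\
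G(\varepsilon z)&\to\frac{n_{k+1}}{z-b_{k+1}}-1,&\eta G(1+\eta z)&\to G_{\nu''_{k+1}}(z).
\end{aligned}
$$
The second limit vanishes at $a_k$ and the third at $b_k$. Form $P_k$ from the two corresponding zeros and from those that correspond to the zeros of $P_k'$ and $P_k''$. Then
$$
|P_k(\varepsilon^4u)|/E\to a_kb_k|P_k'(u)|,\qquad |P_k(1+\eta u)|/E\to|P_k''(u)|,
$$
and $|P_k|/E\to\infty$ at all the intermediate atoms of $\nu_{k+1}$.

Apply (3) with $q=E^2q_k$. In the lower group insert the masses of the first orbit multiplied by $\varepsilon^2\alpha_k$. In the upper group insert those of the second orbit. At the two intermediate zeros insert $\varepsilon^2m_k$ and $\varepsilon n_k$. The result has the required form. Moreover $\varepsilon^2\mu_{-1}(\nu_k)\to\alpha_k\mu_{-1}(\nu_k')$. By (6) and the definition of $\alpha_k$, the two expressions in (2) tend to the prescribed $R_k$ and $r_k$.

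It remains to make the values exact. Once $\nu_{k+1}$ and $P_k$ are fixed, total mass one and the value of $r_k$ impose two linear conditions on $\nu_k$. Take as unknowns one positive inserted mass in each group, the lower one divided by $\varepsilon^2$. The matrix of the equations for the total mass and for $\varepsilon^2\mu_{-1}(\nu_k)$ tends to an invertible diagonal matrix, so corrections $o(1)$ suffice.

These corrections depend continuously on $n_k$, and are uniformly $o(1)$ when $n_k$ varies near its nominal value. For $k\ge1$, the limit of $|P_{k-1}(0)|/E$ is proportional to $b_k+n_k$. By the intermediate value theorem, a change $o(1)$ of $n_k$ makes $R_{k-1}$ exact. For $k=N$ we only normalize the mass and tune $n_N$. A final dilation removes the factor $E^2$ from $q_k$.

For the last assertion, give the second orbit degree $s-4$ and omit the intermediate atoms and zeros, together with the tuning of $n_k$. The proof then applies with $E=\varepsilon^{16}$, $\eta=E^{1/(s-4)}$ and $\alpha_k=\alpha_{k+1}q_k/q_k'$. ■

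*Remark 1.* Each backward step adds at most eight atoms, so the dimension is $s+O(N)$. The constructions give no useful bound on the condition number. □

## 4 Forbidden sequences for small $s$

### 4.1 Staircases

Put $N=384$ and divide $0,\dots,N-1$ into 128 *blocks* $\{3j,3j+1,3j+2\}$. A *staircase* is a positive sequence that is constant on each block and strictly increases from each block to the next.

**Theorem 3.** *Let $s\le3$ and let $(\bar r_k)$ be a staircase with values in $(0,1)$. There is $\delta>0$ such that $\max_{k<N}|r_k-\bar r_k|\ge\delta$ for every positive-definite $A$, of any dimension, and every $x_0$ for which the algorithm does not terminate.*

Suppose on the contrary that $r_k\to\bar r_k$, $k<N$, along a sequence of problems. All limits in the proof refer to this sequence, and we pass to subsequences whenever needed. We write $a\asymp b$ if $|a/b|$ is bounded away from $0$ and $\infty$. The difficulty is that the eigenvalues may separate into arbitrarily many scales. We shall use two identities that survive at every scale.

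It is convenient to work with $u=1/\lambda$. Let $y_k=A^{1/2}x_k$ and $e_k=y_k/\|y_k\|$, regarded as functions on the points $1/\lambda_i$. Write
$$
\varphi_k(u)=Q_k(1/u)=S_k(u)/u^s,
$$
where $S_k$ is monic with $s$ positive zeros. Then $e_{k+1}=\varphi_ke_k/\sqrt{r_k}$. Define measures on these points by
$$
\sigma_k=e_k^2,\qquad \psi_k=\frac{e_ke_{k+1}}{\sqrt{r_k}}=\frac{\varphi_k\sigma_k}{r_k},\qquad \chi_k=\varphi_{k+1}\psi_k=\sqrt{\frac{r_{k+1}}{r_k}}\;e_ke_{k+2}.
$$
The orthogonality conditions say that $\psi_k$ annihilates $u^{-1},\dots,u^{-s}$. Since $\varphi_k\psi_k=\sigma_{k+1}$, both $\psi_k$ and $\chi_k$ have total mass one. As a function of $u$, the quotient $[\varphi_j(z)-\varphi_j(u)]/(z-u)$ is a combination of $u^{-1},\dots,u^{-s}$. Hence $\varphi_jG_{\psi_k}=G_{\varphi_j\psi_k}$, and the choices $j=k,k+1$ give
$$
G_{\sigma_{k+1}}=\varphi_kG_{\psi_k},\qquad S_{k+1}G_{\sigma_{k+1}}=S_kG_{\chi_k}. \tag{7}
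$$

All these measures have bounded total variation. After any affine change of the variable $u$, which may depend on the problem, they have vague limits $\bar\sigma_k,\bar\psi_k,\bar\chi_k$, and their transforms converge off the real axis. By the Cauchy–Schwarz inequality, $\bar\psi_k$ is absolutely continuous with respect to $\bar\sigma_{k+1}$, and $\bar\chi_k$ with respect to both $\bar\sigma_k$ and $\bar\sigma_{k+2}$.

Call $k$ *flat* if $k$ and $k+1$ are in the same block. Since $(e_k,e_{k+2})=\sqrt{r_k/r_{k+1}}$, for flat $k$ we have
$$
\|e_{k+2}-e_k\|\to0,\qquad \int(\varphi_k\varphi_{k+1}-\bar r_k)^2\,d\sigma_k\to0,\qquad \bar\sigma_{k+2}=\bar\chi_k=\bar\sigma_k . \tag{8}
$$
A *window* is a union of consecutive blocks. Its *jumps* are the last indices of its blocks, the final block excepted. If $k$ is a jump, then $k-2$, $k-1$, $k+1$ and $k+2$ are flat.

### 4.2 Clusters of zeros

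Let $n\in\{1,2\}$ with $n<s$. A *cluster of order $n$* over a window is a sequence of intervals $I=[u_0-\ell,u_0+\ell]$, $u_0\ge0$, with numbers $\kappa>0$, such that for each $k$ in the window:

- (C1) $n$ zeros of $S_k$, its *inner* zeros, are at distance $o(\ell)$ from $u_0$, and the others are at distance $\gg\ell$;
- (C2) the product of the distances from $u_0$ to the other zeros is $\asymp\kappa$, and $\kappa\ell^n/(u_0+\ell)^s\to\infty$;
- (C3) $\sigma_k(I)$ has a positive limit.

A sequence of intervals $I$ is *inactive* at $k$ if $\|(e_{k+2}-te_k)1_I\|\to0$ for some real $t$. We shall show that a cluster cannot be active at many consecutive jumps.

Consider the inner zeros for all $k$ in the window together. Let $c$ be the largest, let $\Delta\le c$ be the diameter of this set, and put $\Delta_0=(c^s/\kappa)^{1/n}$. Then $\Delta=o(\ell)$, and (C2) gives $\Delta_0=o(\ell)$ and $\Delta_0=o(c)$. For positive $u\in I$,
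$$
|\varphi_k(u)|\asymp\kappa u^{-s}\prod_{\xi\ \rm inner}|u-\xi| .
$$
For $u>2c$ this tends to infinity uniformly, by (C2). For $u\le2c$ it is at least a constant times $\prod(|u-\xi|/\Delta_0)$. Since $\int\varphi_k^2d\sigma_k\le1$, it follows that
$$
\text{up to an arbitrarily small mass, }\sigma_k|_I\text{ lies within }O(\Delta_0)\text{ of the inner zeros of }S_k. \tag{9}
$$

The cluster is *tight* if $\Delta=O(\Delta_0)$ and *spread* if $\Delta/\Delta_0\to\infty$. We use the coordinate $(u-c)/\Delta_0$ in the first case and $(u-c)/\Delta$ in the second. In that coordinate, let $p_k$ be the monic polynomial of degree $n$ whose zeros are the limits of the inner zeros of $S_k$. By (9), $\bar\sigma_k$ has mass $\lim\sigma_k(I)>0$.

**Lemma 4.** *A tight cluster is inactive at every jump of its window.*

*Proof.* Here $\varphi_k$ converges, locally uniformly in the complex plane, to a nonzero multiple of $p_k$. By (8), $p_kp_{k+1}$ is constant on the support of $\bar\sigma_k$ for flat $k$, and all the $\bar\sigma_k$ have finite support.

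Let $k$ and $k+1$ be in the window. The first identity in (7) shows that the transform of $p_k\bar\sigma_k$ is $O(z^{-n-1})$ at infinity. So $p_k$ is orthogonal for $\bar\sigma_k$ to all lower degrees. Also $p_k^2\bar\sigma_k$ is a nonzero multiple of $\bar\sigma_{k+1}$. Hence $\bar\sigma_k$ has more than $n$ atoms and determines $p_k$.

At a jump $k$ we have $\bar\sigma_k=\bar\sigma_{k-2}$ and $\bar\sigma_{k+1}=\bar\sigma_{k-1}$. Thus $p_kp_{k+1}=p_{k-2}p_{k-1}$, which is constant on the support of $\bar\sigma_k$. Together with (9) for $k$ and $k+2$, this proves the lemma. ■

For a spread cluster, (9) shows that $\bar\sigma_k$ is carried by the zeros of $p_k$. If $k$ and $k+1$ are in the window, (7) gives
$$
p_{k+1}G_{\bar\sigma_{k+1}}=C_k\,p_kG_{\bar\chi_k},\qquad C_k\ne0, \tag{10}
$$
so that $\bar\chi_k$ has nonzero total mass.

If $v$ is a zero of some $p_k$, let $J(v)$ be the interval with center $c+\Delta v$ and half-length $\epsilon\Delta$. We let $\epsilon\to0$ so slowly that three properties hold: the zeros tending to $v$ are within $o(\epsilon\Delta)$ of the center, the masses of $J(v)$ tend to those of $\{v\}$, and $\epsilon(\Delta/\Delta_0)^n\to\infty$.

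**Lemma 5.** *Let $k$ be a jump for a spread cluster. Suppose that $v$ is a simple zero of $p_{k-2},p_k,p_{k+2}$, is not a zero of $p_{k-1},p_{k+1},p_{k+3}$, and satisfies $\bar\chi_k(\{v\})\neq0$. Then $J(v)$ is inactive at $k$.*

*Proof.* For $j=k-2,k,k+2$, let $\xi_j$ be the zero of $S_j$ in $J=J(v)$. On $J$,
$$
\varphi_j\varphi_{j+1}=(1+o(1))\,K_j\,\frac{u-\xi_j}{u^{2s}},\qquad K_j\asymp K=\kappa^2\Delta^{2n-1}.
$$
Since $u\le2c$ on $J$, we have $u^{2s-1}/K=O\big((\Delta/c)(\Delta_0/\Delta)^{2n}\big)\to0$ for positive $u\in J$. Now $\int(\varphi_j\varphi_{j+1})^2d\sigma_j\le1$. Up to an arbitrarily small mass, $\sigma_j|_J$ therefore lies where $|u-\xi_j|=O(u^{2s}/K)$. There $u/\xi_j\to1$ and $|u-\xi_j|=O(\xi_j^{2s}/K)$.

The numbers $\bar\chi_k(\{v\})$ and $\bar\chi_{k-2}(\{v\})=\bar\sigma_k(\{v\})$ are nonzero. By the Cauchy–Schwarz inequality, the region just found for $j=k$ must meet those for $j=k\pm2$. Hence $\xi_j/\xi_k\to1$ and $\xi_j-\xi_k=O(\xi_k^{2s}/K)$.

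In the coordinate $K(u-\xi_k)/\xi_k^{2s}$, no mass of the three measures $\sigma_j|_J$ escapes to infinity, and each $\varphi_j\varphi_{j+1}$ converges to a nonconstant affine function. By (8) at $k-2$, the measure $\sigma_k|_J$ converges to a single atom. So $\varphi_k\varphi_{k+1}$ converges to a constant in $\sigma_k|_J$-measure. As no mass of $\sigma_{k+2}|_J$ escapes, $J$ is inactive at $k$. ■

**Lemma 6.** *A cluster of order one is inactive at every jump of its window.*

*Proof.* By Lemma 4 we may suppose the cluster spread. Then $\bar\sigma_k$ is an atom at the zero $v_k$ of $p_k$. Since $\bar\chi_k\ne0$, we have $v_{k+2}=v_k$. The $v_k$ form a set of diameter one, so they alternate between two distinct values. Lemma 5 applies at each jump $k$, and $J(v_k)$ carries asymptotically all of $\sigma_k|_I$ and $\sigma_{k+2}|_I$. ■

### 4.3 Clusters of order two

**Lemma 7.** *A cluster of order two over ten blocks is inactive at one or more of the nine jumps.*

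*Proof.* Suppose that it is active at all of them, and hence spread. Normalize $\bar\sigma_k$ and $\bar\chi_k$ to have mass one. Each $\bar\sigma_k$ has one or two atoms, and we call it *single* or *double* accordingly. By (10) there are real numbers $h_k$ with
$$
p_kG_{\bar\sigma_k}(z)=z-h_k,\qquad p_kG_{\bar\chi_k}(z)=z-h_{k+1}. \tag{11}
$$
By (8), $h_k$ is constant on each block. If $\bar\sigma_k$ is double, $h_k$ is the zero of its transform and lies strictly between its atoms. A point $v\ne h_k$ is a simple zero of $p_k$ if it is an atom of $\bar\sigma_k$, and is not a zero otherwise.

Consider a jump $k$. It replaces $V=\bar\sigma_{k-2}=\bar\sigma_k$ by $V'=\bar\sigma_{k+2}$, and $h=h_k$ by $h'=h_{k+1}$. The measure of the other parity, $W=\bar\sigma_{k-1}=\bar\sigma_{k+1}=\bar\sigma_{k+3}$, is unchanged. We claim:

(∗) *If $v$ is an atom of $V$ different from $h$ and $h'$, then $v$ is an atom of $V'$ and $J(v)$ is inactive at $k$.*

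Indeed, (11) gives $\bar\chi_k(\{v\})\ne0$, so $v$ is an atom of $V'$. If $v$ is not an atom of $W$, Lemma 5 applies. If it is, $J(v)$ is a cluster of order one over the two blocks adjacent to the jump, with $\kappa\Delta$ in place of $\kappa$, and Lemma 6 applies.

Suppose that $V=\delta_v$. Then $\bar\chi_k=\delta_v$, so $h'=h$ and $v$ is an atom of $V'$. If $h=v$, then $V'$ cannot be double. If $h\ne v$, then $V'$ must be double, since otherwise (∗) would make the cluster inactive.

Suppose that $V$ has two atoms $v_1,v_2$ and that $h'$ is neither of them. By (∗), $V'$ has the same atoms, and $e_{k+2}-t_ie_k\to0$ on $J(v_i)$ for some $t_i\neq0$. The masses of $\bar\chi_k$ and $V'$ are proportional to $t_iV(\{v_i\})$ and $t_i^2V(\{v_i\})$ respectively. But $p_{k+2}=p_k$, so (11) gives $V'=\bar\chi_k$. Thus $t_1=t_2$ and the cluster is inactive, a contradiction. Hence $h'$ is an atom of $V$, and $\bar\chi_k$ is carried by the other one. Since $h'\ne h$, $W$ is single.

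Every jump therefore has one of three types.

- **A.** $V=V'=\delta_h$ and $h'=h$.
- **B.** $V=\delta_v$ with $v\ne h$, $V'$ is double, and $h'=h$.
- **C.** $V$ is double and $W$ is single. One atom of $V$ is $h'\ne h$, and the other is an atom of $V'$.

Successive jumps act on opposite parities, and no jump is possible when both measures are double.

Take a jump of type B. Call its parity $X$ and the other parity $Y$. The next jump cannot be of type C. If it is of type B, it is the last. If it is of type A, then $Y$ is single at $h$. The following jump is then of type C and moves $h$, so the one after it is of type B and makes $Y$ double. A further jump requires $X$ to be single. Its atom is then the one that survived the jump of type C, and it differs from the current $h$. This jump is of type B and is the last. So at most four jumps follow a jump of type B.

Before the first B, only A and C occur. The succession CC is impossible, because C requires the other measure to be single. The succession ACA is impossible, because C moves $h$. If AA occurred, both measures would equal $\delta_h$ in some block. This state persists at later jumps. It also holds in all earlier blocks, since neither B nor C can lead to it. All the $p_k$ would then equal $(z-h)^2$, whereas their zeros form a set of diameter one.

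Thus a run of jumps without B has length at most three. There are at most $3+1+4=8$ jumps in all, a contradiction. ■

### 4.4 Proof of Theorem 3

Rescale $A$ so that the largest zero of $S_0,\dots,S_{N-1}$ is 1. From now on limits are taken in the coordinate $u$ itself. Write
$$
\lim S_k=u^{n_k}p_k(u),\quad p_k(0)\neq0,\qquad m_k=\bar\sigma_k(\{0\}).
$$
As $u\to\infty$, $\varphi_k(u)\to1$ uniformly along the sequence, whereas $\bar r_k<1$. By (8), no mass escapes to infinity and every $\bar\sigma_k$, $k\le N$, is a probability measure with finite support. Since $\int\varphi_k^2d\sigma_k\le1$, the inequality $m_k>0$ implies $n_k\ge1$.

**A variational formula for the rates.** Put
$$
\tau_k=u^{2n_k-2s}\,\bar\sigma_k|_{(0,\infty)}+b_k\delta_0,\qquad b_k=\bar r_km_{k+1}/p_k(0)^2 .
$$
Then $p_k^2\tau_k=\bar r_k\bar\sigma_{k+1}$. A zero of $p_k$ is not an atom of $\bar\sigma_{k+1}$, and hence not an atom of $\bar\psi_k$. The first identity in (7) shows that the zeros of $p_k$ are zeros of $G_{\bar\sigma_{k+1}}$ and are simple. As in Lemma 1, $p_k$ is orthogonal for $\tau_k$ to all lower degrees. Therefore
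$$
\bar r_k=\min\Big\{\int p^2\,d\tau_k:\ p\text{ monic of degree }s-n_k\Big\}. \tag{12}
$$

We cannot have $n_k=n_{k+1}=s$ at a flat $k$. Otherwise (8) would give $\bar\sigma_k=\delta_0$, and then $\bar\sigma_j=\delta_0$ for all $j\ge k$. But $\bar\sigma_{j+1}=\delta_0$ forces $p_j=1$, because $G_{\delta_0}$ has no zero, and this in turn forces $\bar\sigma_j=\delta_0$. All zeros of all the $S_j$ would tend to $0$, contrary to the normalization.

**Choice of a window.** The order at $0$ of $z^{n_k}p_k(z)G_{\bar\sigma_k}(z)$ is
$$
o_k=n_k-1_{\{m_k>0\}}\in\{0,1,2,3\}.
$$
The function $G_{\bar\chi_k}$ has at most a simple pole at $0$, and none if $m_k=0$. The second identity in (7) therefore gives $o_{k+1}\ge o_k$. If equality holds and $m_k>0$, then $\bar\chi_k(\{0\})\ne0$, so $m_{k+2}>0$.

The indices thus split into at most four intervals on which $o_k$ is constant. Each of these splits into at most three intervals on which the positivity of $m_k$, and hence the value of $n_k$, depends only on the parity of $k$. One of these at most twelve intervals has 32 or more indices, and so contains a window of ten blocks.

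**First case: $m_k=0$ for one parity in the window.** Take a jump $k$ of this parity. Then $b_{k-1}=b_{k+1}=0$, $n_{k-1}=n_{k+1}$ and $\bar\sigma_{k-1}=\bar\sigma_{k+1}$. Hence $\tau_{k-1}=\tau_{k+1}$, and (12) gives $\bar r_{k-1}=\bar r_{k+1}$, which is false at a jump.

**Second case: $m_k>0$ throughout the window.** Then $n_k$ has a constant value $n$, with $1\le n\le s-1\le2$. If $\ell\to0$ slowly enough, $[-\ell,\ell]$ is a cluster of order $n$, with $\kappa=1$, and its masses tend to those of $\{0\}$. By Lemmas 6 and 7 it is inactive at some jump $k$. It is also inactive at the flat index $k-1$. For $j=k-1,k$, inactivity and the leading terms of (7) at $0$ give respectively
$$
\bar\chi_j(\{0\})^2=\frac{\bar r_{j+1}}{\bar r_j}\,m_jm_{j+2},\qquad p_{j+1}(0)\,m_{j+1}=p_j(0)\,\bar\chi_j(\{0\}).
$$
Eliminating $\bar\chi_j(\{0\})$, we obtain $b_j/m_j=b_{j+1}/m_{j+1}$. Since $m_{k-1}=m_{k+1}$, it follows that $b_{k-1}=b_{k+1}$. Again $\tau_{k-1}=\tau_{k+1}$ and $\bar r_{k-1}=\bar r_{k+1}$, a contradiction. ■

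### 4.5 The exact thresholds

**Corollary 1.** *If $s\le2$, no staircase is a limit of sequences $(q_k)_{k<N}$ produced by the algorithm.*

*Proof.* Suppose that such sequences converge to a staircase. For each of them put $\beta_N=1$ and $\beta_k=q_k/\beta_{k+1}$. By Lemma 3, the limit of $(\theta_k\theta_{k+1})$ is a limit of rate sequences of degree $s+1\le3$. The ratio of two consecutive terms is $\beta_{k+2}/\beta_k$ for $(q_k)$ and $\theta_{k+2}/\theta_k$ for $(\theta_k\theta_{k+1})$. Since $\theta_k$ is a strictly increasing function of $\beta_k$, this limit is a staircase in $(0,1)$, contrary to Theorem 3. ■

Every neighborhood of a staircase contains a nonempty open set of strictly increasing sequences. Theorems 1 and 3 and Corollary 1 therefore give the following.

**Corollary 2.** *Let the dimension and the condition number be unrestricted. Every finite strictly increasing sequence in $(0,1)$ is an initial segment of some $(r_k)$ if and only if $s\ge4$. Every finite strictly increasing positive sequence is an initial segment of some $(q_k)$ if and only if $s\ge3$.*

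*Remark 2.* The vectors $y_k=A^{1/2}x_k$ are the residuals of MINRES, or GMRES, restarted every $s$ steps, and $r_k=\|y_{k+1}\|^2/\|y_k\|^2$. The statements about $(r_k)$ thus apply to those methods on symmetric positive-definite systems. □

## 5 Open questions

Theorem 3 is proved by compactness and gives no value for $\delta$. No attempt was made to minimize the length 384. It would be of interest to find the shortest forbidden pattern for each $s\le3$, and an explicit inequality that excludes it, in particular for steepest descent.

The least $s$ for which all strictly increasing pairs $(r_k),(q_k)$ occur lies between 4 and 7. With $(R_k)$ included, it lies between 4 and 9. We have not determined either value.

Finally, the threshold $s=4$ for the rates coincides with the one found by Colbrook *et al.* (2026) for the failure of Forsythe's conjecture. Their result concerns infinite orbits of a fixed matrix and ours concerns finite orbits of varying matrices. We do not know whether the two have a common explanation.
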